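# A PATHWISE STOCHASTIC NEWTON ALGORITHM AND THE OPTIMAL SCALING OF EXACT MARKOV CHAIN MONTE CARLO FOR UNIFORMLY ANALYTIC TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a pathwise stochastic Newton algorithm (pSN), a Metropolis–Hastings method that uses gradients and Hessians and is exactly reversible for every positive $C^2$ target density on $\mathbb R^n$. Suppose that, after preconditioning, the Hessian of the log-density is bounded, and that it and all higher derivatives are Lipschitz in Frobenius norm, with dimension-free constants of analytic growth. Then, at stationarity, the proposal variance can be independent of $n$, the acceptance rate tends to one, and the square-jump distance is of order one in every direction, at a cost of $\mathcal O(\log^{3/2}n)$ evaluations per step. Neither product structure nor convexity is needed.

This rate is optimal in the worst case. Any Markov sampler that sees the target only through such evaluations, and preserves all smooth well-conditioned log-concave targets, has square-jump distance $\mathcal O(\log^{-3/2}n)$ per coordinate and evaluation on some target of this analytic class. Under moment bounds in place of analyticity, the cost of pSN is $\mathcal O(n^\gamma)$ for any $\gamma>0$. This covers the inhomogeneous product targets for which Bui-Thanh and Ghattas obtained the variance $n^{-1/3}$ under a convergence hypothesis. We also determine when that hypothesis holds.

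**Key words.** Markov chain Monte Carlo; Metropolis–Hastings; Optimal scaling; Hessian; Newton's method; Collocation; Lower bounds.

**AMS subject classifications.** 60J05, 60J22, 65C05, 65C40

## 1. Introduction.

A Metropolis–Hastings (MH) chain for a density $\pi\propto e^{-f}$ on $\mathbb R^n$ proposes a move and accepts it with a probability that makes $\pi$ exactly invariant. Optimal scaling theory asks how large the accepted moves can be as $n$ grows, and what they cost. We define a *call* as one evaluation of $(f,\nabla f,\nabla^2f)$ at a point. The *efficiency* of a chain is its stationary square-jump distance per coordinate, divided by the number of calls per step.

For smooth product targets, the efficiency is of order $n^{-1}$ for the random walk [15], $n^{-1/3}$ for the Metropolis-adjusted Langevin algorithm [16], and $n^{-1/4}$ for Hamiltonian Monte Carlo (HMC) [1, 8]. A Gaussian proposal that uses third derivatives allows the variance $n^{-1/5}$ [9]. Dobson, Sanz-Serna and Zygalakis [7] reach $n^{-\gamma}$ for any fixed $\gamma>0$ with high-order integrators, including for preconditioned products with unequal scales.

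The Hessian supplies such scales automatically, which motivates stochastic Newton methods [11, 13]. The scaled stochastic Newton algorithm (sSN) of Bui-Thanh and Ghattas [2] proposes

$$y=x-\tfrac{\sigma^2}{2}A\nabla f(x)+\sigma\mathcal N(0,A),\qquad A=(\nabla^2f(x))^{-1},\tag{1.1}$$

and keeps the same $A$ in the reverse proposal density. They study the targets

$$\pi(x)=\prod_{i=1}^n\lambda_i^{-1}e^{g(x_i/\lambda_i)},\qquad 0<h_-\le -g''\le h_+,\tag{1.2}$$

where $g$ is smooth with polynomially bounded derivatives and the $\lambda_i>0$ are arbitrary. Their main result [2, Theorem 4.3] gives a positive limiting acceptance rate for $\sigma^2=\ell^2n^{-1/3}$, and a square-jump distance of order $\lambda_i^2n^{-1/3}$. It assumes that a fourth-order term $C_4$ of the log acceptance ratio converges in $L^2$.

Beyond products, Metropolized HMC costs about $n^{1/4}$ gradients from a warm start under isoperimetry and a bounded, Frobenius-Lipschitz Hessian [4]. Samplers that are allowed an approximation error can be faster. The exponent $1/5$ is reached at high accuracy in [3], and every positive exponent is reached at fixed accuracy for well-conditioned targets in [12]. The work closest to ours is that of Lee, Song and Vempala [10]. They use unadjusted HMC with collocation to obtain Wasserstein guarantees at polylogarithmic cost for sums of analytic ridge functions with incoherent design. For exact samplers, a lower bound for a class of piecewise deterministic processes is given in [6].

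We prove the following, under the conditions (A) and (S) of Section 4. Condition (A) is a dimension-free analyticity bound, and (S) is a weaker moment condition that holds for every target (1.2).

* An exactly reversible chain can use a variance $\sigma^2$ independent of $n$, with stationary acceptance rate tending to one and jumps of order one in every preconditioned direction. A step costs $\mathcal O(\log^{3/2}n)$ calls under (A), and $\mathcal O(n^\gamma)$ calls for any $\gamma>0$ under (S) (Theorem 4.4).
* Consider samplers that access $f$ only through calls and preserve all smooth targets with $\frac12I\preceq\nabla^2f\preceq2I$. Their best worst-case efficiency over such targets satisfying (A), with a sufficiently large constant, has order exactly $\log^{-3/2}n$ (Theorem 4.8).

For products that are only smooth, our efficiency has the same order as in [7]. The gains are the logarithmic rate for analytic targets, its optimality, and the removal of product structure.

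Several ingredients are borrowed. Collocation for HMC comes from [10], and fixing the Hessian at one point from [13]. Following a deterministic jump by Gaussian noise with a locally computed covariance appears in [19]. Our norm on third derivatives is that of [4], and integration by parts with such norms is used to bound derivatives of stationary trajectories in [21, Appendix B.5]. Here we need the precise growth $(k!)^{3/2}$ of those derivatives, a solver that uses one call per collocation node, and a matching lower bound.

Section 2 defines pSN. Section 3 proves its convergence and settles the hypothesis on $C_4$. Section 4 contains the scaling analysis, Section 5 gives examples, and Section 6 lists what remains open.

## 2. A pathwise stochastic Newton algorithm (pSN).

Fix a symmetric positive definite matrix $A$ before the run. The natural choice is $A=(\nabla^2f(x_*))^{-1}$ at some point $x_*$, but Gauss–Newton and other approximations are allowed. We replace $f$ by $f(A^{1/2}\cdot)$ and work in these coordinates unless $A$ is displayed.

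Let $\mu=\pi\otimes\mathcal N(0,I_n)$. For $z=(x,v)$, consider the path $q$ and its Jacobian $K=\partial q/\partial z$:

$$\ddot q=-\nabla f(q),\qquad \ddot K=-\nabla^2f(q)K,\tag{2.1}$$

with $q(0)=x$, $\dot q(0)=v$, $K(0)=[I\ \ 0]$ and $\dot K(0)=[0\ \ I]$. Freezing the force at its initial value turns $q(\sigma)$ into a proposal of the form (1.1). We instead apply Newton's method to the path.

Choose $\sigma,\eta\in(0,\frac12]$ and an integer $r\ge2$. For $j\ge1$ put

$$a_j=\max\{1,(2/3)^{j-1}r\},\qquad \tau_j=\frac{\eta^{a_j}}{\sqrt r},\qquad d_j=\Big\lfloor\frac{2r}{3a_j}\Big\rfloor .\tag{2.2}$$

The windows are $I_j=[t_{j-1},t_j]$, with $t_0=0$ and $t_j=t_{j-1}+\tau_j$, up to the first one that contains $\sigma$. There are $\mathcal O(\sqrt r/\eta)$ of them, all inside $[0,1]$. Let $\mathcal I_j$ denote polynomial interpolation at the $r$ Chebyshev nodes of $I_j$. Its Lebesgue constant is at most $1+\frac2\pi\log r\le r$ [14].

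We construct $C^1$ piecewise polynomials $\tilde q,\tilde K$ of degree at most $r+1$, with the initial data of (2.1). On $I_1$ the *predictor* is $\hat q=x$. On $I_j$, $j\ge2$, it is the Taylor polynomial of degree $d_j$ of $\tilde q|_{I_{j-1}}$ at $t_{j-1}$. With $\hat H=\nabla^2f(\hat q)$, we solve on $I_j$

$$\ddot{\tilde q}=-\mathcal I_j\big[\nabla f(\hat q)+\hat H(\tilde q-\hat q)\big],\qquad \ddot{\tilde K}=-\mathcal I_j\big[\hat H\tilde K\big].\tag{2.3}$$

These are finite linear systems, and forming them takes $r$ calls. Set

$$\Psi(z)=\begin{pmatrix}\tilde q(\sigma)\\-\dot{\tilde q}(\sigma)\end{pmatrix},\qquad J(z)=\begin{pmatrix}\tilde K(\sigma)\\-\dot{\tilde K}(\sigma)\end{pmatrix}.$$

If one of the systems is singular, set $\Psi(z)=z$ and $J(z)=I$. Finally, let $Q(z,\cdot)$ be the density of

$$\mathcal N\big(\Psi(z),\,\delta^2(I+J(z)J(z)^T)\big),\qquad\delta=\eta^{r/2}.\tag{2.4}$$

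**Algorithm 1** Pathwise stochastic Newton algorithm

Choose $x_0$. For $k=0,1,\dots$:

1. Draw $v\sim\mathcal N(0,I_n)$, put $z=(x_k,v)$, and compute $\Psi(z)$ and $J(z)$.
2. Draw $z'=(y,v')$ from $Q(z,\cdot)$, and compute $\Psi(z')$ and $J(z')$.
3. Set $x_{k+1}=y$ with probability $1\wedge\dfrac{\mu(z')Q(z',z)}{\mu(z)Q(z,z')}$. Otherwise set $x_{k+1}=x_k$.

A step uses $\mathcal O(r^{3/2}/\eta)$ calls and solves no nonlinear equation.

## 3. Asymptotic convergence of pSN and the frozen Hessian of sSN.

The validity of pSN does not depend on the accuracy of $\Psi$.

**Proposition 3.1.** *For every $C^2$ function $f$ with $e^{-f}$ integrable, the pSN chain is $\pi$-reversible and converges to $\pi$ in total variation from every initial state.*

*Proof.* Steps 2 and 3 form an MH update for $\mu$. At stationarity the old and new phase points are therefore exchangeable, and so are their positions. The position kernel is an atom at the current state plus a part with positive density. It is thus irreducible and aperiodic, and converges from almost every state [18, Theorem 1]. From any state, a proposal is eventually accepted, and the accepted state has an absolutely continuous law. □

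For sSN the situation is different. Let $h=-g''$ and

$$\kappa=\frac18\int h\,(h^{-2})''\,e^g\,dx.$$

Write $T$ for the sSN log acceptance ratio and $C_4$ for its term of order $\sigma^4$. The first assertion below answers the question in [2, Remark 4.2]. The second reflects the missing drift term of position-dependent Langevin diffusions; see [20].

**Proposition 3.2.** *Consider one sSN step for (1.2), started from $\pi$.*

*i) For $\sigma^2=\ell^2n^{-1/3}$, the term $C_4$ converges in $L^2$ if and only if $\kappa=0$. The average acceptance rate tends to $0$ if $\kappa<0$ and to $1$ if $\kappa>0$. Both signs occur.*

*ii) If $g$ is not quadratic, then for each $n$ and all sufficiently small $\sigma$, the step does not preserve $\pi$.*

*Proof.* By scaling, take $\lambda_i=1$. For one coordinate $x$, put $s=\sigma h(x)^{-1/2}$ and $y=x+s\xi+s^2g'(x)/2$, where $\xi\sim\mathcal N(0,1)$. Its contribution to $T$ is

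$$g(y)-g(x)-\tfrac{y-x}2\big(g'(x)+g'(y)\big)-\tfrac{s^2}8\big(g'(y)^2-g'(x)^2\big).$$

By Taylor's formula this equals

$$-\frac{s^3}{12}(\xi^3g'''+3\xi g'g'')-s^4\Big(\frac{\xi^4g^{(4)}}{24}+\frac{\xi^2(2g'g'''+g''^2)+g'^2g''}{8}\Big)+\mathcal O(s^5),$$

with a remainder that is polynomially bounded in $(x,\xi)$. The $\xi$-average of the coefficient of $s^4$ is $\frac18e^{-g}(he^g)''$. Two integrations by parts give

$$\mathbb EC_4=n\sigma^4\kappa=\ell^4\kappa n^{1/3},$$

while $\operatorname{Var}C_4=\mathcal O(n^{-1/3})$. The cubic terms are centered and their sum is bounded in $L^2$. The remainders sum to $\mathcal O(n^{1/6})$ in $L^1$. Hence $n^{-1/3}T\to\ell^4\kappa$ in probability. For $g=-x^2/2+\epsilon\cos x+\text{const}$ we have $\kappa=\epsilon e^{-1/2}/4+\mathcal O(\epsilon^2)$. This proves i).

For fixed $n$, the mean rejection probability is $\mathcal O(\sigma^3)$. Let $\varphi$ be a smooth function of one coordinate with $\varphi'$ compactly supported. One step changes its mean by

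$$\tfrac{\sigma^2}2\mathbb E[h^{-1}(\varphi''+g'\varphi')]+\mathcal O(\sigma^3)=-\tfrac{\sigma^2}2\mathbb E[(h^{-1})'\varphi']+\mathcal O(\sigma^3).$$

The leading coefficient is nonzero for some $\varphi$ unless $h$ is constant. □

## 4. Complexity and optimal scaling analysis for pSN in high dimensions.

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of all entries. Let $f$ be smooth. For $k\ge2$ define

$$M_k(x)=\sup_{|e|=1}\big|\nabla^kf(x)[e]\big|,\qquad \bar M_k(x)=\sup_{|x'-x|\le1}M_k(x'),$$

where $[e]$ contracts one index. Thus $M_2$ is the operator norm of the Hessian, and $M_k$ is the local Lipschitz constant of $\nabla^{k-1}f$. We assume one of the following, with $B\ge1$ and all constants independent of $n$.

**(S)** $M_2\le B^2$ everywhere, and $\mathbb E_\pi\bar M_k^{\,p}\le C_{k,p}\,n$ for all $k\ge3$ and $p\ge1$.

**(A)** $M_k\le B^k(k-1)!$ everywhere, for all $k\ge2$.

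In Sections 4.1 and 4.2 we take $\sigma\le1/(2B)$. The letter $C$ denotes constants depending only on $B$. The symbol $C_*$ denotes quantities that depend only on $r$, $B$ and the $C_{k,p}$ under (S), and are at most $C^r$ under (A).

### 4.1. Asymptotic average acceptance rate.

The flow $z_t=(q(t),\dot q(t))$ preserves $\mu$, and it is $e^{B^2}$-Lipschitz in $z$ for $t\le1$. The map $\Phi(z)=(q(\sigma),-\dot q(\sigma))$ is a $\mu$-preserving involution. We measure the regularity of a path by

$$Z=1+\int_0^1\bar M_3(q(t))\,dt+\sum_{k=1}^{r+2}\ \sup_{0\le t\le1}\frac{|q^{(k)}(t)|+|K^{(k)}(t)|}{k!\,r^{k/2}}.$$

**Lemma 4.1.** *If $z\sim\mu$, then $\mathbb EZ\le C_*n$.*

*Proof.* Write $\|\cdot\|$ for $L^2$ norms. For a density $e^{-U}$ and a smooth compactly supported vector field $u$, integration by parts gives

$$\|\nabla U\cdot u-\operatorname{div}u\|^2=\mathbb E[u^T\nabla^2U\,u]+\mathbb E\operatorname{tr}[(\nabla u)^2].$$

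If $\nabla^2U\preceq c^2I$, a cutoff and Fatou's lemma then give, for every smooth $u$,

$$\|\nabla U\cdot u-\operatorname{div}u\|\le c\|u\|+\|\nabla u\|.\tag{4.1}$$

Let $\mathcal L=v\cdot\nabla_x-\nabla f\cdot\nabla_v$ and $F_k=\mathcal L^kx$. Then $q^{(k)}(t)=F_k(z_t)$, and $F_k$ is a polynomial in $v$ of degree at most $k$. For any such polynomial $F$, the Hermite expansion gives $\mathbb E_v|\nabla_vF|^2\le k\,\mathbb E_v|F|^2$ at each $x$. Moreover,

$$\mathcal LF=(v\cdot\nabla_xF-\operatorname{div}_v\nabla_xF)-(\nabla f\cdot\nabla_vF-\operatorname{div}_x\nabla_vF).$$

Applying (4.1) in $v$ and in $x$, entry by entry, we obtain

$$\|\mathcal LF\|\le\sqrt{k+1}\,\big(2\|\nabla_xF\|+B\|F\|\big).$$

By Leibniz's rule, $\nabla_x^j\mathcal LF-\mathcal L\nabla_x^jF$ is a sum over $1\le i\le j$ of $\binom ji$ terms, each of norm at most $M_{i+1}|\nabla_v\nabla_x^{j-i}F|$. Hence $D_{k,j}=\|\nabla_x^jF_k\|$ satisfies

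$$D_{k+1,j}\le\sqrt{k+1}\Big(2D_{k,j+1}+BD_{k,j}+\sum_{i=1}^j\binom ji\big\|M_{i+1}\nabla_x^{j-i}F_k\big\|\Big),\tag{4.2}$$

with $D_{1,0}=\sqrt n$ and $D_{1,j}=0$ for $j\ge1$.

Under (A), induction on $k$ gives

$$D_{k,j}\le\sqrt{n\,k!}\,(6B)^{k-1}(2B)^j(k+j)!.$$

Indeed, $\binom ji\,i!\,(k+j-i)!\le(k+j)!$, so the parenthesis in (4.2) is at most

$$\sqrt{n\,k!}\,(6B)^{k-1}(2B)^j(k+j+1)!\,\Big(4B+B\sum_{i\ge0}2^{-i}\Big).$$

Under (S), we claim that $D_{k,j}=\mathcal O(n^{1/2+\gamma})$ for all fixed $k,j$ and $\gamma>0$. Integration by parts gives $\mathbb E|\nabla f|^{2p+2}\le B^2(n+2p)\,\mathbb E|\nabla f|^{2p}$, and $|\nabla^if|\le\sqrt nM_i$ for $i\ge2$. Each $G=\nabla_x^jF_k$ is a fixed finite sum of contractions of $v$ and derivatives of $f$. Hence $\|G\|_{L^4}$ grows at most polynomially in $n$. Now

$$\|M_iG\|\le n^{\gamma/2}\|G\|+\big\|M_i1_{\{M_i>n^{\gamma/2}\}}\big\|_{L^4}\|G\|_{L^4},$$

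and by (S) the last term decays faster than any power of $n$. The claim follows from (4.2) by induction on $k$.

In both cases $\|F_k\|+\|\nabla F_k\|\le C_*n\,k!\,r^{k/2}$ for $k\le r+3$. Since $K^{(k)}(t)=\nabla F_k(z_t)\,\partial z_t/\partial z$, stationarity gives the same bound for the mean of $G_k(t)=|q^{(k)}(t)|+|K^{(k)}(t)|$. Finally, $\sup G_k\le G_k(0)+\int_0^1G_{k+1}$ and $\mathbb E\bar M_3(q(t))\le C_*n$. □

Let $M^*$ be the maximum of $M_3$ within distance $\frac12$ of $q([0,1])$. Then $\bar M_3(q(t))\ge M^*$ on a time interval of length at least $(1+2\sup|\dot q|)^{-1}$. Therefore

$$M^*\le3\sqrt r\,Z^2.\tag{4.3}$$

The next lemma explains why one Newton step per window is enough. Extrapolation degrades the accuracy from $\eta^r$ to $\eta^{2r/3}$, and the Newton step squares that error.

**Lemma 4.2.** *There is $C_0=C_0(B)$ such that, if $\eta\le1/(2B)$ and $C_0^rZ^3\eta^{r/3}\le1$, then*

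$$|\Psi(z)-\Phi(z)|\le C^rZ\eta^r,\qquad|J(z)-\nabla\Phi(z)|\le C^rZ^3\eta^{2r/3}.$$

*Proof.* We first prove stability. Suppose that $e$ has zero initial data and satisfies $\ddot e=-\mathcal I_j[\hat He]+\rho$ on successive windows, with $|\rho|\le\bar\rho$. Put

$$E_j=B\sqrt r\sup_{t\le t_j}|e|+\sup_{t\le t_j}|\dot e|.$$

The bound on the Lebesgue constant gives $E_j\le E_{j-1}+B\sqrt r\,\tau_jE_j+\tau_j\bar\rho$. Since $B\sqrt r\,\tau_j\le\frac12$ and $\sum\tau_j\le1$,

$$E_j\le e^{2B\sqrt r}\bar\rho.\tag{4.4}$$

Taking $\rho=0$ shows that the systems (2.3) are nonsingular.

The error $e=\tilde q-q$ satisfies such an equation with

$$\rho=(\mathcal I_j\ddot q-\ddot q)-\mathcal I_j\big[\nabla f(\hat q)+\hat H(q-\hat q)-\nabla f(q)\big].$$

The first term is at most

$$(1+r)\,\tau_j^r\sup|q^{(r+2)}|/r!\le(r+2)^4Z\eta^r.$$

We show by induction on $j$ that the second term is at most $Z\eta^r$. By (4.4), this gives $E_j\le\epsilon:=C_1^rZ\eta^r$ for a fixed $C_1=C_1(B)\ge1$.

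Let $T_k$ be the Taylor polynomial of $q$ of degree $k$ at $t_{j-1}$. Since $a_j(d_j+1)\ge2r/3$, we have $|q-T_{d_j}|\le Z\eta^{2r/3}$ on $I_j$. For $j=1$ the predictor is exactly $T_{d_1}$.

For $j\ge2$, the induction hypothesis shows that the polynomial $\tilde q-T_{r+1}$ is bounded by $2\epsilon$ on $I_{j-1}$. A polynomial of degree $d$ bounded by $1$ on $[-1,0]$ has coefficients at most $7^d$, by the extremal property of Chebyshev polynomials [14]. We apply this in the variable $(t-t_{j-1})/\tau_{j-1}$ and truncate at degree $d_j$. On $I_j$ this gives

$$|\hat q-T_{d_j}|\le C^r\epsilon\,(\tau_j/\tau_{j-1})^{d_j}\le C^r\epsilon\,\eta^{-r/3},$$

because $a_{j-1}-a_j\le a_j/2$. In either case,

$$|\hat q-q|\le C^rZ\eta^{2r/3}\le\tfrac12\quad\text{on }I_j,\tag{4.5}$$

where the last inequality holds for large $C_0$. By (4.3), the second term of $\rho$ is at most

$$rM^*\sup_{I_j}|\hat q-q|^2\le C^rZ^4\eta^{4r/3}\le Z\eta^r,$$

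again for large $C_0$. This closes the induction.

The error $\tilde K-K$ satisfies the same type of equation, with

$$\rho=(\mathcal I_j\ddot K-\ddot K)-\mathcal I_j[(\hat H-\nabla^2f(q))K].$$

The first term is bounded as before. The operator norm of $K$ is at most $e^{B^2}$, so (4.3) and (4.5) bound the second by $C^rZ^3\eta^{2r/3}$. Now apply (4.4). □

We next compare the proposal with a symmetric law. Let $\Gamma$ be the law of

$$(a-\delta\xi,\ \Phi(a)+\delta\xi'),$$

where $a\sim\mu$ and $\xi,\xi'\sim\mathcal N(0,I_{2n})$ are independent. This pair is exchangeable because $\Phi$ is a $\mu$-preserving involution.

**Lemma 4.3.** *There is $\eta_0=\eta_0(B)>0$ such that, for $\eta\le\eta_0$, the total variation distance between $\mu(dz)Q(z,dz')$ and $\Gamma$ is at most $\varepsilon_0:=C_*n\,\eta^{r/10}$.*

*Proof.* Write $z'=\Psi(z)+\delta J(z)\xi+\delta\xi'$, and compare it with $z''=\Phi(z+\delta\xi)+\delta\xi'$. For $|u|\le e^{-B^2}/2$, Gronwall's inequality gives

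$$|\Phi(z+u)-\Phi(z)-\nabla\Phi(z)u|\le CM^*|u|^2.$$

By Lemma 4.1 and Markov's inequality, $Z$ and $|\xi|$ are at most $R=\eta^{-r/10}$ outside an event of probability $C_*n\eta^{r/10}$. When they are, and $\eta_0$ is small, both the last estimate with $u=\delta\xi$ and Lemma 4.2 apply. Given $(z,\xi)$, the distance between the Gaussian laws of $z'$ and $z''$ is then at most

$$\frac{|\Psi(z)+\delta J(z)\xi-\Phi(z+\delta\xi)|}{\delta}\le C^r\big(R\eta^{r/2}+R^4\eta^{2r/3}+R^4\eta^{r/2}\big)\le3C^r\eta^{r/10}.$$

Now put $a=z+\delta\xi$, so that $(z,z'')=(a-\delta\xi,\Phi(a)+\delta\xi')$. By (4.1), translating $\mu$ by $u$ changes it in total variation by at most $\frac12\mathbb E|u\cdot\nabla\log\mu|\le\frac12B|u|$. The law of $(a,\xi)$ is therefore within $B\delta\sqrt n$ of $\mu\otimes\mathcal N(0,I_{2n})$. Adding the three errors proves the lemma. □

The average rejection rate of an MH update equals the total variation distance between $\mu(dz)Q(z,dz')$ and its transpose. Since $\Gamma$ is symmetric, this rate is at most $2\varepsilon_0$.

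### 4.2. Dimension-free scaling.

It follows that the stationary pair $(x_0,x_1)$ is within $3\varepsilon_0$ in total variation of

$$\big(q(0)+\delta\zeta,\ q(\sigma)+\delta\zeta'\big),\tag{4.6}$$

where $q$ is a stationary path and $\zeta,\zeta'$ are independent standard Gaussian vectors.

We first bound the square-jump distance. Fix a unit vector $e$. The increment of (4.6) along $e$ is a centered Gaussian of variance at least $\sigma^2$, plus

$$-\int_0^\sigma(\sigma-t)\,e\cdot\nabla f(q(t))\,dt.$$

By (4.1), this integral has $L^2$ norm at most $B\sigma^2/2\le\sigma/4$. A standard normal variable $\xi$ satisfies $\mathbb E(\xi^2\wedge1)>0.7^2$. Truncating the increment at $\sigma$ therefore gives

$$\mathbb E\,\big(e\cdot(x_1-x_0)\big)^2\ge(0.7-0.25)^2\sigma^2-3\varepsilon_0\sigma^2\ge(\tfrac15-3\varepsilon_0)\sigma^2.$$

We next bound the convergence rate when $\nabla^2f\succeq bI$ with $b>0$. By [5, Lemma 6], for $\sigma\le1/(2B)$, two paths with the same initial velocity satisfy

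$$|q(\sigma)-q'(\sigma)|\le\varrho\,|q(0)-q'(0)|,\qquad\varrho=\sqrt{1-b\sigma^2/4}.$$

The reversible kernel $P_0$ taking $q(0)$ to $q(\sigma)$ thus contracts Lipschitz constants by $\varrho$. Hence the spectral measure of every centered Lipschitz function lies in $[-\varrho,\varrho]$. By density, $P_0$ has norm at most $\varrho$ on centered functions in $L^2(\pi)$.

Let $P$ be the pSN kernel, let $\varphi$ be centered with $|\varphi|\le1$, and put $\psi=P\varphi$. A bar denotes convolution with $\mathcal N(0,\delta^2I)$. Comparing first marginals in Lemma 4.3 gives $|\mathbb E_\pi\bar\varphi|\le2\varepsilon_0$ and $\|\bar\varphi\|^2,\|\bar\psi\|^2\le\|\varphi\|^2+\varepsilon_0$. By (4.6),

$$\|P\varphi\|^2=\mathbb E[\psi(x_0)\varphi(x_1)]\le\langle\bar\psi,P_0\bar\varphi\rangle+6\varepsilon_0\le\varrho\|\varphi\|^2+9\varepsilon_0.$$

Iteration gives $\|P^k\varphi\|^2\le\varrho^k+72\varepsilon_0/(b\sigma^2)$. If $d\nu/d\pi\le\beta$, we apply this to $\varphi=(d\nu/d\pi-1)/\beta$ and use reversibility to bound $\chi^2(\nu P^k\,\|\,\pi)$.

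It remains to make $\varepsilon_0\le\varepsilon/72$. Under (A) we have $\varepsilon_0\le n(C\eta^{1/10})^r$. We fix $\eta\le\eta_0$ with $C\eta^{1/10}\le e^{-1}$ and take $r=\lceil\log(72n/\varepsilon)\rceil$. Under (S) we fix $r\ge\max\{2,10/\gamma\}$ and take

$$\eta=\min\big\{\eta_0,\ (\varepsilon/(72C_*n))^{10/r}\big\}.$$

Since a step uses $\mathcal O(r^{3/2}/\eta)$ calls, we have proved our first main result.

**Theorem 4.4.** *Let $f(A^{1/2}\cdot)$ satisfy (A) or (S), and let $0<\sigma\le1/(2B)$ and $0<\varepsilon\le1/10$. The parameters $r$ and $\eta$ can be chosen so that one pSN step uses*

$$\mathcal O\big(\log^{3/2}(n/\varepsilon)\big)\ \text{calls under (A)},\qquad\mathcal O\big((n/\varepsilon)^\gamma\big)\ \text{calls under (S)},$$

*for any prescribed $\gamma>0$, and the following statements hold. The implied constants depend only on $B$ and, under (S), on $\gamma$ and the $C_{k,p}$.*

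*i) The stationary average acceptance rate is at least $1-\varepsilon$.*

*ii) At stationarity, in the original coordinates and for every $a\in\mathbb R^n$,*

$$\mathbb E\,\big(a\cdot(x_1-x_0)\big)^2\ge(\tfrac15-\varepsilon)\,\sigma^2a^TAa.$$

*iii) If also $\nabla^2f\succeq bA^{-1}$ with $b>0$, then every initial law $\nu$ with $d\nu/d\pi\le\beta$ satisfies*

$$\chi^2(\nu P^k\,\|\,\pi)\le\beta^2\Big(e^{-kb\sigma^2/8}+\frac{\varepsilon}{b\sigma^2}\Big)\quad\text{for all }k\ge0.$$

Taking $\varepsilon=1/n$ for large $n$ makes the acceptance rate tend to one, and the cost under (A) remains $\mathcal O(\log^{3/2}n)$.

### 4.3. Optimal scaling among exact samplers.

A *sampler* is a measurable procedure, the same for all $f$, that receives the current state and an independent random seed. It makes $N\ge1$ adaptively chosen calls and returns the next state. The number $N$ may be random, and computation between calls is unrestricted. The sampler is *exact* if it stops almost surely and preserves $\pi\propto e^{-f}$ for every smooth $f$ with

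$$\tfrac12I\preceq\nabla^2f\preceq2I.\tag{4.7}$$

Reversibility is not required. By Proposition 3.1, pSN with $A=I$ is exact.

The lower bound rests on the following observation. If we raise $f$ on a half-space, an exact sampler must rarely jump into that half-space. We add a small random analytic field that prevents the sampler from detecting the change with few calls.

In this subsection all constants are absolute and $n$ is large. Put

$$L=\log n,\quad u=x/\sqrt n,\quad\omega_1=L/16,\quad\omega_2=\sqrt2\,\omega_1,\quad\Xi(x)=e^{-|u|^2}.$$

Let $Y_1,Y_2$ be independent centered Gaussian fields with covariances $\exp(-\omega_i^2|u-u'|^2/2)$. Their sample paths are entire functions. Set

$$Y=Y_1+Y_2,\qquad W=n^{1/4}\,\Xi\,Y,\qquad f_Y(x)=\tfrac12|x|^2+W(x).$$

**Lemma 4.5.** *There are an absolute constant $B_0$ and an event $\mathcal G$ of probability at least $1-e^{-n}$ on which $f_Y$ satisfies (A) with $B=B_0$ and, everywhere,*

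$$|\nabla W|\le Cn^{3/8},\qquad\|\nabla^2W\|_{\rm op}\le Cn^{-1/8}.$$

*Proof.* For a function $F$, put $[F]_0=|F|$, $[F]_1=\sqrt n|\nabla F|$, and $[F]_k=n\sup_{|e|=1}|\nabla^kF[e]|$ for $k\ge2$. Then $|\nabla^kF|\le[F]_k/\sqrt n$ for $k\ge1$, so Leibniz's rule gives

$$[FG]_k\le\sum_{j=0}^k\binom kj[F]_j[G]_{k-j}.\tag{4.8}$$

The tensor $\nabla^k\Xi/\Xi$ is a sum over partitions of the indices into singletons, which contribute $-2x/n$, and pairs, which contribute $-2I/n$. Hence

$$[\Xi]_k\le\Xi\sum_{s+2p=k}\frac{k!}{s!\,p!}(2|u|)^s2^p\le k!\,e^{-|u|^2+2|u|+2}.\tag{4.9}$$

The spectral law of $Y_i$ is that of $\xi\sim\mathcal N(0,\omega_i^2I/n)$. For a tensor $T$ of order $k$,

$$\mathbb E\langle\nabla^kY_i(x),T\rangle^2=s_k^2\,\mathbb E\langle\hat\xi^{\otimes k},T\rangle^2,\qquad\hat\xi=\xi/|\xi|,$$

where

$$s_k=(\mathbb E|\xi|^{2k})^{1/2}\le\omega_i^k(1+2k/n)^{k/2}\le(\omega_i+k)^k\le k!\,e^{\omega_i+k}.$$

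For $k\ge2$ and $|e|=1$, the Gaussian tensor $\nabla^kY_i(x)[e]$ has root mean square norm $s_k/\sqrt n$. Each of its unit linear functionals has standard deviation at most $Cs_k/n$. For $k=2$, this follows from the fourth moments of $\hat\xi$. For $k\ge3$ and $|T|=1$, take an independent copy $\hat\xi'$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb E\big[(e\cdot\hat\xi)^2\langle\hat\xi^{\otimes(k-1)},T\rangle^2\big]\le\Big(\mathbb E\big[(e\cdot\hat\xi)^2(e\cdot\hat\xi')^2(\hat\xi\cdot\hat\xi')^4\big]\Big)^{1/2}\le Cn^{-2}.$$

Gaussian concentration and a $\frac12$-net of vectors $e$ now show that, for $t\ge\sqrt n$,

$$\mathbb P\big([Y_i]_k(x)>Cs_kt\big)\le5^ne^{-t^2/2}.$$

For $k=0,1$ the same bound follows directly from Gaussian concentration.

Take $t^2/2=|x|^2+2nL+k$, and sum over $i$, $k$ and $x\in n^{-1}\mathbb Z^n$. Since $\sum_xe^{-|x|^2}\le(3n)^n$, the total is at most $e^{-n}$. Outside this event,

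$$[Y]_k(x)\le C^{k+1}k!\,e^{\omega_2}\sqrt{nL}\,(1+|u|)$$

for all $k$ and all lattice points. Taylor's series gives $[Y]_k(x+h)\le\sum_l[Y]_{k+l}(x)|h|^l/l!$. Taking $|h|\le n^{-1/2}$ extends the bound to all $x$, with a larger $C$. Finally $e^{\omega_2}\le n^{0.09}$, so (4.8) and (4.9) give $[W]_k\le C^kk!\,n^{7/8}$ for $k\ge1$. All the assertions follow. □

The *jet* of a function at a point consists of its value, gradient and Hessian. Let $\mathcal H$ be the reproducing kernel Hilbert space of $Y$. The next lemma shows that a function of small norm in $\mathcal H$ can imitate a step at the query points.

**Lemma 4.6.** *Let $\theta$ be a unit vector, $t(x)=\theta\cdot x/\sqrt n$, $R\in\mathbb R$ and $\Lambda\ge1$. Suppose that $p_1,\dots,p_m\in\mathbb R^n$ satisfy*

$$\#\{j:|t(p_j)-R|\le d\}\le\Lambda\omega_1d\quad\text{for all }d>0.\tag{4.10}$$

*Then some $\psi\in\mathcal H$ has the same jet as $1_{\{t>R\}}$ at every $p_j$, and $\|\psi\|_{\mathcal H}\le Cm^{3/2}e^{C\Lambda^2}$.*

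*Proof.* Let $\mathcal H_d$ be the space with reproducing kernel $e^{-|a-a'|^2/2}$ on $\mathbb R^d$.

*Step 1: interpolating a constant.* We claim that for any $a_1,\dots,a_m\in\mathbb R^d$, some element of $\mathcal H_d$ of norm at most $\sqrt{m(d+2)}$ has the jet of the constant $1$ at every $a_j$.

Let $\mathcal D$ be a linear combination of jet evaluations at these points. By duality, it suffices to prove $|\mathcal D1|\le\sqrt{m(d+2)}\,\|\mathcal D\|$. Put

$$F(\xi)=\mathcal D\big(e^{\mathrm i\xi\cdot(\cdot)}\big)=\sum_jP_j(\xi)e^{\mathrm i\xi\cdot a_j},\qquad\deg P_j\le2.$$

Then $\mathcal D1=F(0)$, and $\|\mathcal D\|^2=\mathbb E|F(\xi)|^2$ for standard Gaussian $\xi$. Consider the integral operator with kernel $F((\xi-\xi')/\sqrt2)$ on Gaussian $L^2$. Its rank is at most $m(d+2)$, its trace is $F(0)$, and its Hilbert–Schmidt norm is $\|\mathcal D\|$. The claim follows from $|\operatorname{tr}|\le\sqrt{\operatorname{rank}}\,\|\cdot\|_{\rm HS}$.

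*Step 2: interpolating a step on the line.* Fix $i\in\{1,2\}$ and put $c_j=\omega_i(t(p_j)-R)$. By (4.10), the $j$th smallest of the numbers $|c_j|$ is at least $j/\Lambda$. Define

$$\Omega(\zeta)=e^{-\zeta^2/2}\prod_{j}(1-\zeta^2/c_j^2)^3.$$

The product formula for $\sinh$ gives $|\Omega(\zeta)|\le|e^{-\zeta^2/2}|\,e^{3\pi\Lambda|\zeta|}$. Also $\Omega(\mathrm is)\ge e^{s^2/2}$ for real $s$. For $\operatorname{Re}\zeta\ne0$, set

$$\psi_0(\zeta)=1_{\{\operatorname{Re}\zeta>0\}}-\frac{\Omega(\zeta)}{2\pi}\int_{\mathbb R}\frac{ds}{\Omega(\mathrm is)(\zeta-\mathrm is)}.$$

By the Plemelj formula, the jumps of the two terms across the imaginary axis cancel. Thus $\psi_0$ is entire. It is real on $\mathbb R$ and has the jet of $1_{(0,\infty)}$ at every $c_j$. Moreover $|\psi_0|\le1+|\Omega|/|\operatorname{Re}\zeta|$. Averaging the subharmonic function $|\psi_0|^{1/2}$ over unit discs gives

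$$|\psi_0(\zeta)|\le\exp\big(C\Lambda^2+\tfrac34(\operatorname{Im}\zeta)^2\big).$$

The space $\mathcal H_1$ consists of the entire functions $\varphi$, real on $\mathbb R$, with

$$\|\varphi\|^2=\frac1\pi\int_{\mathbb C}|\varphi(\zeta)|^2e^{-2(\operatorname{Im}\zeta)^2}\,d^2\zeta<\infty;$$

see [17]. Take $\varphi$ from Step 1 for the points $c_j/2$, and put $\psi_1(\zeta)=\psi_0(\zeta)\varphi(\zeta/2)$. Then $\psi_1$ has the same jets as $\psi_0$ at the $c_j$, and $\|\psi_1\|\le2e^{C\Lambda^2}\sqrt{3m}$.

*Step 3: the other directions.* Let $V$ be the span of the projections of the $p_j$ onto $\theta^\perp$, so that $\dim V\le m$. Write $u=(t,a,a')$ in the orthogonal decomposition $\mathbb R\theta\oplus V\oplus V'$. Take $\psi_2$ from Step 1 for the points $\omega_ia(p_j)$, and put

$$\psi^{(i)}=\psi_1(\omega_i(t-R))\,\psi_2(\omega_ia)\,e^{-\omega_i^2|a'|^2/2}.$$

The kernel of $Y_i$ is a tensor product, so $\psi^{(i)}$ has norm at most $Cm^{3/2}e^{C\Lambda^2}$ in the space of $Y_i$. At $p_j$ it has the jet of $1_{\{t>R\}}(1-\omega_i^2|a'|^2/2)$. Since $\omega_2^2=2\omega_1^2$, the function $\psi=2\psi^{(1)}-\psi^{(2)}$ has the required jets and norm. □

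Fix $\Lambda=c\sqrt L$, with $c\le1$ so small that $e^{C\Lambda^2}\le n^{1/16}$ in Lemma 4.6, and put

$$w=\frac1{2\Lambda\omega_1}=\frac{8}{c\,L^{3/2}}.$$

Fix an exact sampler. Let $\mathbb Q$ be the probability law proportional to $\mathbb P(dY)e^{-f_Y(x)}dx$, together with an independent seed. Given $Y$, the state $x$ has density proportional to $e^{-f_Y}$. Given $x$, the field $Y$ is Gaussian with its original covariance and a shifted mean. Since $\operatorname{Var}W(x)\le2\sqrt n$, the Cauchy–Schwarz inequality gives

$$\mathbb Q(\mathcal G^c)\le e^{-n/2+\sqrt n}\le e^{-n/3}.$$

Fix $1\le m\le L^{3/2}$. For $I\subset\{1,\dots,m\}$, *run $I$* starts the sampler at $x$ and allows it at most $m$ calls. The $j$th call is answered with the jet of $f_Y+e^4L\,\Xi$ if $j\in I$, and with the jet of $f_Y$ otherwise. Its transcript $\mathcal T^I$ consists of $x$, the seed and the answers. Run $\emptyset$ is the true run.

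For $R\in[-2,2]$, we now define a set of transcripts. Take a finite $1/n$-net of the unit sphere, and let $\theta(y)$ be a nearest net point to $y/|y|$, chosen measurably. Let $\mathcal S_{I,R}$ consist of the transcripts in which the sampler stops after exactly $m$ calls, at points $p_1,\dots,p_m$, and returns $y$ such that the following hold with $t(\cdot)=\theta(y)\cdot(\cdot)/\sqrt n$:

* $|y|\le2\sqrt n$, $t(x)\le R-w$ and $t(y)\ge R+w$;
* (4.10) holds, and $I=\{j:t(p_j)>R\}$.

**Lemma 4.7.** *For every $R\in[-2,2]$, $\ \mathbb Q\big(\mathcal T^\emptyset\in\bigcup_I\mathcal S_{I,R}\big)\le3/n$.*

*Proof.* We first use exactness. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. For a net point $\theta$, put

$$\phi_\theta(x)=e^4L\,\Xi(x)\,\chi\big((\theta\cdot u-R)/w\big).$$

Its Hessian has operator norm $\mathcal O(L^4/n)$, so $f_Y+\phi_\theta$ satisfies (4.7) on $\mathcal G$. Moreover $\phi_\theta\ge L$ on

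$$U_\theta=\{y:|y|\le2\sqrt n,\ \theta(y)=\theta,\ \theta\cdot y\ge(R+w)\sqrt n\}.$$

Let $P_\theta$ be the kernel of the sampler for $f_Y+\phi_\theta$. On $\mathcal G$, invariance gives

$$\int_{\{\phi_\theta=0\}}e^{-f_Y(x)}P_\theta(x,U_\theta)\,dx\le\int_{U_\theta}e^{-f_Y-\phi_\theta}\le\frac1n\int_{U_\theta}e^{-f_Y}.\tag{4.11}$$

Suppose that $\mathcal T^I\in\mathcal S_{I,R}$ and that its output has $\theta(y)=\theta$. By (4.10), every query satisfies $|t(p_j)-R|\ge2w$. Induction over the calls shows that run $I$ coincides with the run on $f_Y+\phi_\theta$. That run therefore starts in $\{\phi_\theta=0\}$ and ends in $U_\theta$. It also determines $I$, so for fixed $\theta$ these events are disjoint in $I$. The sets $U_\theta$ are disjoint as well. Summing (4.11) over $\theta$ and averaging over $Y$ gives

$$\sum_I\mathbb Q(\mathcal G,\ \mathcal T^I\in\mathcal S_{I,R})\le1/n.\tag{4.12}$$

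We next compare run $I$ with the true run, conditionally on $x$ and the seed. Since $\Xi>0$, the $j$th answer in run $I$ is equivalent to the jet at $p_j$ of $Y+\alpha1_{\{j\in I\}}$, where $\alpha=e^4Ln^{-1/4}$.

Let $h_0=0$. When it exists, let $h_j\in\mathcal H$ be the element of least norm that has the jet of the constant $\alpha1_{\{l\in I\}}$ at $p_l$ for every $l\le j$. It is determined by the first $j-1$ answers. The increments $h_j-h_{j-1}$ are orthogonal; denote their norms by $\Delta_j$. On $\mathcal S_{I,R}$, Lemma 4.6 shows that $h_m$ exists and that

$$\sum_j\Delta_j^2=\|h_m\|_{\mathcal H}^2\le n^{-1/4}.$$

Given the same first $j-1$ answers, the conditional law of $Y$ in run $I$ is its conditional law in the true run, translated by $-h_{j-1}$. The two Gaussian laws of the next answer therefore have the same covariance, and their means differ by the jet of $h_j-h_{j-1}$. This increment lies in the span of the functionals observed in the first $j$ calls, and is orthogonal to those observed earlier. Consequently, on $\mathcal S_{I,R}$, the law of $\mathcal T^I$ has density

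$$\exp\Big(\sum_j\Delta_j\xi_j-\tfrac12\sum_j\Delta_j^2\Big)$$

with respect to the law of $\mathcal T^\emptyset$. Here each $\xi_j$ is conditionally standard normal in the true run.

Stop the martingale $\sum\Delta_j\xi_j$ just before $h_j$ fails to exist or has squared norm above $n^{-1/4}$. By the exponential martingale inequality, it ends below $-\frac12$ with probability at most $e^{-n^{1/4}/8}$. Otherwise the density on $\mathcal S_{I,R}$ is at least $\frac12$. Hence

$$\mathbb Q(\mathcal T^\emptyset\in\mathcal S_{I,R})\le2\,\mathbb Q(\mathcal T^I\in\mathcal S_{I,R})+e^{-n^{1/4}/8}.$$

Summing over $I$ and using (4.12), we obtain the bound

$$\frac2n+2^m\big(2e^{-n/3}+e^{-n^{1/4}/8}\big)\le\frac3n.\qquad\square$$

We now pass from transcripts to jump distances. Let $y$ be the output of the true run, and let

$$\mathcal E_m=\{N=m,\ \ |x|,|y|\le2\sqrt n,\ \ t(y)-t(x)\ge15mw\}.$$

This event is empty for $m>L^{3/2}$. By the Hardy–Littlewood maximal inequality for the counting measure of the $t(p_j)$, condition (4.10) fails on a set of $R$ of length at most $6m/(\Lambda\omega_1)=12mw$. On $\mathcal E_m$, the true transcript therefore lies in $\bigcup_I\mathcal S_{I,R}$ for a set of $R\in[-2,2]$ of length at least $w$.

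Integrating Lemma 4.7 over $R$ gives $\mathbb Q(\mathcal E_m)\le12/(nw)$, so $\mathbb Q(\bigcup_m\mathcal E_m)\le CL^3/n$. We may thus fix a field $Y\in\mathcal G$ for which this union has conditional probability at most $n^{-1/2}$.

For $f=f_Y$, both $x$ and $y$ have law $\pi$. The identity $\mathbb E[x\cdot\nabla f(x)]=n$ and Lemma 4.5 give $\mathbb E|x|^2=n(1+o(1))$. The Poincaré inequality implied by (4.7) gives $\operatorname{Var}|x|\le2$ and $\mathbb E|x|^4\le Cn^2$. Outside an event of probability $Cn^{-1/2}$, no $\mathcal E_m$ occurs, and both $|x|$ and $|y|$ are within $n^{1/4}$ of $\mathbb E|x|$. In that case

$$|y-x|^2=2\,y\cdot(y-x)+|x|^2-|y|^2\le60\,nwN+Cn^{3/4}.$$

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn^{3/4}$ to $\mathbb E|y-x|^2$. Since $N\ge1$, we conclude that $\mathbb E|y-x|^2\le Cn\,\mathbb EN/L^{3/2}$. For bounded $n$, the same estimate holds for the standard Gaussian target after enlarging $C$. Combined with Theorem 4.4, this proves our second main result.

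**Theorem 4.8.** *Fix $B\ge B_0$. Let $\mathcal F_n$ be the class of functions on $\mathbb R^n$ that satisfy (4.7) and (A). For every $n\ge2$ and every exact sampler, there is $f\in\mathcal F_n$ such that, at stationarity,*

$$\frac1n\,\mathbb E|x_1-x_0|^2\le C\,\frac{\mathbb EN}{\log^{3/2}n},$$

*where $C$ is an absolute constant. Consequently,*

$$\sup_{\text{exact samplers}}\ \inf_{f\in\mathcal F_n}\ \frac{\mathbb E|x_1-x_0|^2}{n\,\mathbb EN}\ \asymp\ \frac1{\log^{3/2}n},$$

*with constants depending only on $B$, and pSN attains this order.*

**Remark 4.9.** The targets in the lower bound are not products, so we do not claim optimality within (1.2). The definition of a sampler also excludes information about $f$ obtained in advance or stored from earlier steps.

## 5. Examples.

### 5.1. Inhomogeneous product targets.

Consider (1.2), with $A=(\nabla^2f(x_*))^{-1}$ at an arbitrary point $x_*$. Put $h_i=-g''(x_{*,i}/\lambda_i)\in[h_-,h_+]$. Up to a constant, the preconditioned potential is $-\sum_ig(x_i/\sqrt{h_i})$. Its derivative tensors are diagonal, so

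$$M_k(x)=\max_i\ h_i^{-k/2}\,\big|g^{(k)}(x_i/\sqrt{h_i})\big|.$$

Bounding the $p$th power of this maximum by a sum shows that (S) holds, with constants depending only on $g$. If $g''$ extends to a bounded analytic function on a strip around $\mathbb R$, Cauchy's estimates give (A). In either case we may take $b=h_-/h_+$.

Theorem 4.4 therefore gives

$$\mathbb E(x_{1,i}-x_{0,i})^2\ge c\,\lambda_i^2\qquad\text{for every }i,$$

with $c>0$ depending only on $g$. This replaces the order $\lambda_i^2n^{-1/3}$ of [2, Theorem 4.3], needs no hypothesis on $C_4$, and holds for a chain that preserves $\pi$.

For example, take $g=-x^2/2+\epsilon\cos x+\text{const}$ with small $\epsilon<0$. By Proposition 3.2, the sSN acceptance rate tends to zero at variance $\ell^2n^{-1/3}$. On the same target, pSN makes jumps of order one with $\mathcal O(\log^{3/2}n)$ calls.

### 5.2. Bayesian logistic regression.

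Let $X$ be any design matrix, let $y_l\in\{0,1\}$, and put $\varphi(s)=\log(1+e^s)$. The posterior potential for a Gaussian prior is

$$f(x)=\sum_l\big[\varphi((Xx)_l)-y_l(Xx)_l\big]+\frac{|x|^2}{2\alpha^2}.$$

Take $x_*=0$, so that $A^{-1}=\frac14X^TX+\alpha^{-2}I$. Then $\|XA^{1/2}\|_{\rm op}\le2$, and $M_2\le1$ after preconditioning.

For $k\ge3$, the $k$th derivative is a diagonal tensor with $(XA^{1/2})^T$ applied to every index. Hence $M_k\le2^k\sup|\varphi^{(k)}|$. Since $|\varphi'|\le1$ on the strip $|\operatorname{Im}s|\le\pi/2$, we have $|\varphi^{(k)}|\le(k-1)!$ on $\mathbb R$.

Thus (A) holds with $B=2$ for every data set and every prior variance. Parts i) and ii) of Theorem 4.4 apply with absolute constants and need no incoherence condition on $X$. The rate in part iii) depends on the data through $b$.

## 6. Conclusions.

Applying Newton's method to the proposal path gives an exactly reversible chain whose proposal variance need not shrink with the dimension. Under (A), a stationary jump of order one costs $\mathcal O(\log^{3/2}n)$ calls, and no exact sampler in the sense of Section 4.3 has a better worst-case order. Under (S), which covers all the product targets of [2], the cost is $\mathcal O(n^\gamma)$ for every $\gamma>0$.

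Several questions remain. Our scaling bounds concern stationary and warm starts, and we have not proved geometric ergodicity or analyzed the transient phase. We count calls in exact arithmetic and do not charge for the dense linear algebra in (2.3) and (2.4). The small noise level $\delta$ would also require care in floating point, and we have not tested the method numerically. Finally, we do not know whether the order $\log^{3/2}n$ can be attained with gradients alone.
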